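\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xb}{\overline{x}}
\newcommand{\yb}{\overline{y}}
\newcommand{\xs}{\overline{x}_{\Sigma'}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of the Recovery Guarantees\\
for the Deep Inverse Prior Trained with Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Buskulic, Fadili and Qu\'eau on inertial training of
the Deep Inverse Prior gives accelerated convergence of the loss and of the
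parameters, an early-stopping time and a recovery bound. We prove it, with
its hypotheses and constants unchanged, from one energy identity and the
Cauchy--Schwarz inequality. A single integration controls both the loss and
the length of the trajectory, and global existence follows at once. The
proof also repairs a missing factor of $4$ in the original argument, and
works under a weaker condition on the initialization.
\end{abstract}

\noindent\textbf{Keywords:} Deep Inverse Prior, Inverse problems, Inertia,
Hessian damping, Energy identity, Stable recovery.

\section{Introduction}

\subsection{Motivation}

Let a signal $\xb\in\R^n$ be measured through a nonzero matrix
$A\in\R^{m\times n}$, with noise $\varepsilon$:
\begin{equation}\label{eq:inverse}
  y=A\xb+\varepsilon .
\end{equation}
We keep the standing assumption $y\in\ran A$ of \cite{BFQ25}. The Deep
Image/Inverse Prior (DIP) \cite{UVL18} estimates $\xb$ by the output of a
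neural network fitted to $y$ alone. Buskulic, Fadili and Qu\'eau
\cite{BFQ25} gave convergence and recovery guarantees for this estimate when
the network is trained with inertia.

The difficulty lies in a circular dependence. The loss decays quickly while
the parameters are near their initial value, and they stay there only
because the loss decays quickly. In \cite{BFQ25}, decay and displacement are
estimated by two different Lyapunov computations, which a bootstrap lemma
then connects. We show that one computation is enough.

\subsection{Problem statement}

\begin{definition}\label{def:nn}
Fix an input $u\in\R^d$ and an activation $\phi:\R\to\R$, applied entry by
entry. A fully connected network with $L$ layers is the map $g:\R^p\to\R^n$
given by
\[
  h^{(0)}=u,\qquad
  h^{(l)}=\phi\big(W^{(l)}h^{(l-1)}+b^{(l)}\big)\quad(1\le l<L),\qquad
  g(\theta)=W^{(L)}h^{(L-1)}+b^{(L)},
\]
where $\theta\in\R^p$ lists the entries of all the matrices $W^{(l)}$ and
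vectors $b^{(l)}$.
\end{definition}

Given a loss $\mathcal L_y$ on $\R^m$, put
$f(\theta)=\mathcal L_y(Ag(\theta))$. Training follows the inertial system
of \cite{AABR02}, with viscous damping $\alpha>0$ and Hessian damping
$\beta>0$:
\begin{equation}\tag{DIN}\label{eq:DIN}
  \ddot\theta(t)+\alpha\dot\theta(t)
  +\beta\frac{\mathrm d}{\mathrm dt}\nabla f(\theta(t))+\nabla f(\theta(t))=0,
  \qquad \theta(0)=\theta_0,\quad \dot\theta(0)=0 .
\end{equation}

\subsection{General notations}

Norms are Euclidean for vectors and spectral for matrices, and $\Ball(z,r)$
is a closed ball. We write $\sigma_{\min}(M)$ for the least nonzero singular
value of $M$, and $\kappa(M)=\norm M/\sigma_{\min}(M)$. With $J(\theta)$ the
Jacobian of $g$, we set
\begin{gather*}
  J_0=J(\theta_0),\qquad \sigma_0=\sigma_{\min}(J_0),\qquad
  \sigma_A=\sigma_{\min}(A),\qquad f_0=f(\theta_0),\\
  x(t)=g(\theta(t)),\qquad y(t)=Ax(t),\qquad \yb=A\xb .
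\end{gather*}
For a nonempty compact set $\Sigma\subset\R^n$, let $\xb_\Sigma$ be any point
of $\Sigma$ nearest to $\xb$. Following \cite{BFQ24}, the tangent cone
$T_\Sigma(x)$ at $x\in\Sigma$ is the closed convex cone generated by
$\Sigma-x$. For a cone $K$, let
\[
  \lambda_{\min}(A;K)=\inf\{\norm{Az}: z\in K,\ \norm z=1\},
\]
with the conventions $\inf\emptyset=+\infty$ and $1/{+\infty}=0$.

\subsection{Contributions}

We prove the main theorem of \cite{BFQ25}, its continuous-time convergence
and recovery result, restated as Theorem~\ref{thm:main} below. The key is
that the usual Lyapunov function $V$ satisfies
\begin{equation}\label{eq:key}
  \dot V\le-\frac\alpha2\big(V+\norm{\dot\theta}^2\big)
\end{equation}
near the initialization. The first term on the right gives the rate, and the
second gives the length of the trajectory. Apart from calculus and linear
algebra, we use only the Cauchy--Lipschitz theorem. The width bound and the
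discrete algorithm of \cite{BFQ25} are separate results, which we do not
revisit.

\section{Prior Work}

\noindent\textbf{Recovery Guarantees for the DIP}\quad
Guarantees for gradient flow were obtained in \cite{BFQ24} and carried over
to \eqref{eq:DIN} in \cite{BFQ25}. The latter contains the only earlier proof
of Theorem~\ref{thm:main} that we know of. Our last step, which turns the
decay of the loss into recovery bounds by the triangle inequality, is taken
from these works.

\medskip\noindent\textbf{Training Dynamics near the Initialization}\quad
Confining a trajectory to a ball on which $\norm{\nabla f}^2$ dominates $f$
is an idea of Polyak \cite{Pol63} and \L ojasiewicz. Versions for neural
networks trained without inertia appear in \cite{OS19,Cha22}. Deducing finite
length from an exponential $L^2$ estimate of the velocity is also classical,
and is usually attributed to Zelenyak; see \cite{HJ15}.

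\medskip\noindent\textbf{Inertia-based Optimization}\quad
Energies built from $f$ and $\norm{\dot\theta+\beta\nabla f}^2$, and exact
formulas for their dissipation, go back to \cite{AABR02}. Ours is the one
used in \cite{MFO24,BFQ25}, where its derivative is bounded by Young's
inequality and length is obtained by a \L ojasiewicz argument. Exponentially
weighted integral estimates for the gradient along \eqref{eq:DIN} are found in
\cite{ACFR22,AMT25}. The explicit nonconvex rates of \cite{AMT25} apply once
the trajectory is known to remain in a region of gradient domination, and
those of \cite{KW24,FY26} for the heavy ball are local near the minimizers.
Here confinement has to be proved from time $0$, with prescribed constants.

\section{Continuous-time Setting}

The assumptions are those of \cite{BFQ25}.
\begin{enumerate}[label=\textbf{A-\arabic*.},ref=A-\arabic*,leftmargin=3.5em]
\item\label{A1} $\mathcal L_y(z)=\frac12\norm{z-y}^2$.
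\item\label{A2} $\phi\in\mathcal C^1(\R)$, and $\phi'$ is bounded and
Lipschitz continuous.
\end{enumerate}
By the chain rule, $J$ and
$\nabla f(\theta)=J(\theta)^\top A^\top(Ag(\theta)-y)$ are then locally
Lipschitz. The block of $J(\theta)$ corresponding to $b^{(L)}$ is the
identity, so $J(\theta)$ has rank $n$. In particular,
\begin{equation}\label{eq:rank}
  \norm{J_0^\top z}\ge\sigma_0\norm z\qquad\text{for all }z\in\R^n .
\end{equation}
The proof needs nothing about $g$ beyond this regularity and \eqref{eq:rank}.
It therefore also covers networks without biases whose initial Jacobian has
rank $n$.

\subsection{Well-Posedness}\label{sec:wp}

A solution of \eqref{eq:DIN} on $[0,T[$ is a $\mathcal C^1$ curve with the
given initial data, such that $\dot\theta$ is locally absolutely continuous
on $]0,T[$ and the equation holds almost everywhere. In the variable
$v=\dot\theta+\beta\nabla f(\theta)$, the equation reads
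$\dot v=-\alpha\dot\theta-\nabla f(\theta)$, whose right-hand side is
continuous. Solutions of \eqref{eq:DIN} thus correspond exactly to
$\mathcal C^1$ solutions of
\begin{equation}\label{eq:first}
  \dot\theta=v-\beta\nabla f(\theta),\qquad
  \dot v=-\alpha v-(1-\alpha\beta)\nabla f(\theta),\qquad
  (\theta,v)(0)=(\theta_0,\beta\nabla f(\theta_0)).
\end{equation}
This vector field is locally Lipschitz, so the Cauchy--Lipschitz theorem
\cite[Chapter~II]{Har02} applies in the following form. \emph{In any open set
$\Omega\subset\R^{2p}$ containing the initial point, \eqref{eq:first} has a
unique maximal solution, defined on some $[0,T[$. If it stays in a compact
subset of $\Omega$, then $T=+\infty$.}

\subsection{Convergence and Recovery Guarantees}

\begin{theorem}[Buskulic, Fadili and Qu\'eau \cite{BFQ25}]\label{thm:main}
Under \ref{A1} and \ref{A2}, suppose that $\sigma_0>0$, and take
$\alpha=\sigma_0\sigma_A$ and $\beta=\frac1{2\alpha}$. Put
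\[
  \xi=1+\frac{\kappa(J_0)^2\kappa(A)^2}{4},\qquad
  \eta=\frac{4\max\big(\alpha,\frac{1+\sqrt2}{2}\big)}
            {\min\big(\alpha^2,\frac34\big)},\qquad
  R'=\eta\sqrt{\xi f_0},
\]
and suppose that $R'<R$, where $R$ satisfies\footnote{If $J$ is constant,
$R=+\infty$ is allowed, and the proof is unchanged.}
\begin{equation}\label{eq:R}
  R=\frac{\sigma_0}{2\Lip_{\Ball(\theta_0,R)}(J)} .
\end{equation}
Then \eqref{eq:DIN} has a unique solution on $[0,+\infty[$, with the
following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{it:conv} $\theta(t)$ tends to a global minimizer $\theta_\infty$
of $f$, and for all $t\ge0$,
\[
  f(\theta(t))\le\xi f_0\,e^{-\alpha t/2},\qquad
  \norm{\theta(t)-\theta_\infty}\le\eta\sqrt{\xi f_0}\,e^{-\alpha t/4}.
\]
\item\label{it:stop} For $\varepsilon\ne0$, we have
$\norm{y(t)-\yb}\le2\norm\varepsilon$ as soon as
$t\ge\frac4\alpha\ln\big(\sqrt{2\xi f_0}/\norm\varepsilon\big)$.
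\item\label{it:signal} Let $\Sigma'=g\big(\Ball(0,R'+\norm{\theta_0})\big)$
and $\lambda=\lambda_{\min}(A;T_{\Sigma'}(\xs))$. If
$\ker A\cap T_{\Sigma'}(\xs)=\{0\}$, then for all $t\ge0$,
\[
  \norm{x(t)-\xb}\le\frac{\sqrt{2\xi f_0}\,e^{-\alpha t/4}}{\lambda}
  +\frac{\norm\varepsilon}{\lambda}
  +\Big(1+\frac{\norm A}{\lambda}\Big)\dist(\xb,\Sigma').
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\subsection{Discussion and consequences}

\noindent\textbf{What is simplified}\quad
The proof in \cite{BFQ25} begins by applying Young's inequality to $\dot V$.
This discards exactly the term $-\frac\alpha2\norm v^2$, and a second
inequality must later bring back part of it to obtain the rate. The length is
estimated separately, through a further upper bound on $V$ and a differential
inequality for $\sqrt V$, with the case $V=0$ set aside. A three-part lemma,
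two parts of which refer to \cite{BFQ24}, then keeps the Jacobian
nondegenerate.

We keep the discarded square, which gives \eqref{eq:key} directly. The second
inequality and the whole analysis of $\sqrt V$ are then unnecessary. We also
solve the equation inside the region where \eqref{eq:key} holds, so that
confinement and global existence are a single step.

\medskip\noindent\textbf{The constant in the gradient inequality}\quad
In \cite{BFQ25}, the inequality $\norm{\nabla f}^2\ge2\alpha^2f$ is inferred
from $\sigma_{\min}(J)\ge\sigma_0/2$. That hypothesis gives only
$\norm{\nabla f}^2\ge\alpha^2f/2$, with which the same computation yields the
exponent $\alpha/8$ in place of $\alpha/2$. We obtain the stated exponent by
working in a smaller ball, of radius $cR$. Step~1 below needs
$c\le2-2\sqrt{2/3}\approx0.367$, and Step~3 needs
$c\ge\sqrt3/(2+2\sqrt2)\approx0.359$. We take $c=4/11$.

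\medskip\noindent\textbf{Role of $\eta$}\quad
The value of $\eta$ enters only through $\eta\ge11/(2\alpha)$. Hence
Theorem~\ref{thm:main} remains true with $\eta$ replaced throughout by
$11/(2\alpha)$. For small $\alpha$, this lowers $\eta$ from order
$\alpha^{-2}$ to order $\alpha^{-1}$. The condition $R'<R$ is weakened
accordingly, at no cost in the rate.

\medskip\noindent\textbf{Signal recovery}\quad
The tangent cone is not defined explicitly in \cite{BFQ25}, which is why we
follow \cite{BFQ24}. For the networks of Definition~\ref{def:nn},
claim~\ref{it:signal} also holds with the Bouligand tangent cone. Indeed, let
$\rho=R'+\norm{\theta_0}$. If $\rho=0$, both cones are $\{0\}$. Otherwise,
write $\xs=g(\theta^*)$ with $\theta^*\in\Ball(0,\rho)$. For every
$h\in\R^p$, one of $\pm h$ is tangent to this ball at $\theta^*$, so one of
$\pm J(\theta^*)h$ lies in the Bouligand cone, which is closed. As
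$J(\theta^*)$ is onto, $\norm z\le\norm{Az}/\lambda$ holds for every
$z\in\R^n$, and this is all that Step~4 needs.

\subsection{Proofs}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\mbox{}\par\smallskip
\noindent\textbf{Step 1: Gradient inequality.}
Let $U=\{\theta:\norm{\theta-\theta_0}<\frac4{11}R\}$ and take $\theta\in U$.
By \eqref{eq:R}, $\norm{J(\theta)-J_0}\le\frac2{11}\sigma_0$. The residual
$r=Ag(\theta)-y$ lies in $\ran A$, so $\norm{A^\top r}\ge\sigma_A\norm r$.
With \eqref{eq:rank}, this gives
\[
  \norm{\nabla f(\theta)}=\norm{J(\theta)^\top A^\top r}
  \ge\tfrac9{11}\sigma_0\norm{A^\top r}\ge\tfrac9{11}\alpha\norm r .
\]
Since $\norm r^2=2f(\theta)$ and $(9/11)^2>2/3$, we obtain
\begin{equation}\label{eq:PL}
  f\le\frac3{4\alpha^2}\norm{\nabla f}^2\qquad\text{on }U .
\end{equation}

\smallskip\noindent\textbf{Step 2: Energy identity.}
Let $(\theta,v)$ be the maximal solution of \eqref{eq:first} in
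$\Omega=U\times\R^p$, defined on $[0,T[$. Set
$V=f(\theta)+\frac12\norm v^2$. As
$\norm{\nabla f(\theta_0)}^2\le2\norm{J_0}^2\norm A^2f_0$, we have
\[
  V(0)\le\big(1+\beta^2\norm{J_0}^2\norm A^2\big)f_0=\xi f_0 .
\]
Write $\nabla f$ for $\nabla f(\theta(t))$. From
$v-\dot\theta=\beta\nabla f$ we get
$2\ip v{\dot\theta}=\norm v^2+\norm{\dot\theta}^2-\beta^2\norm{\nabla f}^2$.
Using $\dot v=-\alpha\dot\theta-\nabla f$ and $\beta=\frac1{2\alpha}$, we find
\begin{align*}
  \dot V&=\ip{\nabla f}{\dot\theta}-\ip v{\alpha\dot\theta+\nabla f}
   =-\alpha\ip v{\dot\theta}-\beta\norm{\nabla f}^2\\
  &=-\frac\alpha2\Big(\frac3{4\alpha^2}\norm{\nabla f}^2
   +\norm v^2+\norm{\dot\theta}^2\Big).
\end{align*}
By \eqref{eq:PL}, the first two terms in the parentheses add up to at least
$V$, which proves \eqref{eq:key}. Multiplying \eqref{eq:key} by
$e^{\alpha t/2}$ and integrating gives
\begin{equation}\label{eq:energy}
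  e^{\alpha t/2}V(t)
  +\frac\alpha2\int_0^te^{\alpha s/2}\norm{\dot\theta(s)}^2\dd s
  \le\xi f_0,\qquad 0\le t<T .
\end{equation}

\smallskip\noindent\textbf{Step 3: Length and convergence.}
A minimum is at most the geometric mean, so
$\min(\alpha^2,\frac34)\le\frac{\sqrt3}2\alpha$ and
$\alpha\eta\ge4(1+\sqrt2)/\sqrt3>11/2$. By the Cauchy--Schwarz inequality and
\eqref{eq:energy}, for $0\le t<T$,
\begin{equation}\label{eq:length}
\begin{aligned}
  \int_t^T\norm{\dot\theta(s)}\dd s
  &\le\Big(\int_t^\infty e^{-\alpha s/2}\dd s\Big)^{1/2}
     \Big(\int_0^Te^{\alpha s/2}\norm{\dot\theta(s)}^2\dd s\Big)^{1/2}\\
  &\le\frac2\alpha\sqrt{\xi f_0}\,e^{-\alpha t/4}
   \le\frac4{11}R'e^{-\alpha t/4}.
\end{aligned}
\end{equation}
By \eqref{eq:length} at $t=0$ and \eqref{eq:energy}, the solution stays in
$\Ball(\theta_0,\frac4{11}R')\times\Ball(0,\sqrt{2\xi f_0})$. Since $R'<R$,
this is a compact subset of $\Omega$, so $T=+\infty$. By uniqueness in
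$\R^{2p}$, there is no other solution.

Now \eqref{eq:energy} gives $f(\theta(t))\le V(t)\le\xi f_0e^{-\alpha t/2}$.
By \eqref{eq:length}, $\theta(t)$ has a limit $\theta_\infty$, and
$\norm{\theta(t)-\theta_\infty}\le R'e^{-\alpha t/4}$. By continuity,
$f(\theta_\infty)=0=\min f$. This proves \ref{it:conv}.

\smallskip\noindent\textbf{Step 4: Recovery.}
By \eqref{eq:inverse} and \ref{it:conv},
\begin{equation}\label{eq:obs}
  \norm{y(t)-\yb}\le\sqrt{2f(\theta(t))}+\norm\varepsilon
  \le\sqrt{2\xi f_0}\,e^{-\alpha t/4}+\norm\varepsilon ,
\end{equation}
which gives \ref{it:stop}. In \ref{it:signal}, the unit vectors of
$T_{\Sigma'}(\xs)$ form a compact set disjoint from $\ker A$, so $\lambda>0$.
Step~3 shows that $x(t)\in\Sigma'$, hence $z=x(t)-\xs$ lies in
$T_{\Sigma'}(\xs)$. Therefore
\[
  \norm{x(t)-\xb}\le\frac{\norm{Az}}\lambda+\dist(\xb,\Sigma')
  \le\frac{\norm{y(t)-\yb}+\norm A\dist(\xb,\Sigma')}\lambda
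  +\dist(\xb,\Sigma').
\]
Inserting \eqref{eq:obs} proves \ref{it:signal}.
\end{proof}

\end{document}
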